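\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\VCG}{\mathsf{VCG}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robust Multi-Item Auctions with Anonymous Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
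A marketplace usually knows what each of its items has sold for, and little else. We study a seller of $m$ different items who knows only the distribution of each item's VCG price $p_j$. She faces an unknown number of independent unit-demand bidders, whose values may be distributed differently and correlated in any way across items. She maximizes worst-case expected revenue over all dominant-strategy mechanisms. Tang and Wang (2026) introduced this problem for one item. We determine its value within a factor of four for every $m$ and all price distributions: it lies between $\frac12$ and $2$ times $\sum_j\sup_t t\sqrt{\P[p_j>t]}$. The lower bound is secured by a \emph{half-supply auction}, which offers each item with probability $\frac12$ and runs VCG with reserves. Offering every item at its single-item robust reserve can instead lose a factor $\Omega(\sqrt m)$. If the bidders form a Poisson population, the half-supply auction secures half the sum of the single-item guarantees. If each bidder has one value for a private set of acceptable items, and the price distributions are regular and share an optimal reserve, then VCG with that reserve is exactly maxmin optimal. The proofs rest on three inequalities that bound sales from below in terms of excess demand, whatever the pattern of substitution.
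\end{abstract}

\section{Introduction}

Advertising exchanges, online marketplaces and housing platforms sell many different items to buyers who each want one of them. Bayesian auction design for such a market starts from the joint distribution of every buyer's values for all the items. That distribution is high-dimensional, and the seller rarely has it.

Tang and Wang \cite{TW} proposed to start from the record that past auctions leave behind. Their seller has one item and knows the distribution of one anonymous order statistic, such as the price of a second-price auction. She maximizes revenue in the worst case over all independent bidders who could have produced this record. Given the price distribution, they show that a second-price auction with a reserve is optimal under a regularity condition and approximately optimal without one. Their extensions to multi-unit and position auctions keep values one-dimensional.

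We take the question to markets with different items and multi-dimensional values. Two features of these markets shape the problem.

\paragraph{Prices as the Available Record.}
The seller's information is small compared with the market it describes.

\textit{One histogram per item.} When unit-demand bidders compete in a simultaneous ascending auction, each item closes at its lowest market-clearing price, which is also its VCG price \cite{DGS,Leonard}. We assume that the seller knows the distribution of this price for each item. She knows nothing about bids, identities, the number of bidders, or the dependence between prices.

\textit{Rare high prices.} A price above $t$ takes two bidders who are willing to pay $t$, while a sale at reserve $t$ takes only one. For a single item, independence turns a probability $q$ of the first event into a probability of at least $\sqrt q$ for the second. This is where the gain from a reserve comes from, and the gain can be an arbitrarily large factor.

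\paragraph{Substitution across Items.}
The single-item reasoning fails in two related ways once bidders can switch.

\textit{Cannibalization.} A bidder who would pay a high reserve for one item may take another item at a low reserve. The histograms do not show which items are substitutes.

\textit{Common shocks.} Two bidders may turn to the same item for the same reason, namely that their other options are taken. Their demands are then positively correlated although their values are independent. Finding one interested bidder may be hardly more likely than finding two.

\subsection{Main Results}

Write $Q_j(t)=\P[p_j>t]$ for the observed tail of the price of item $j$. An auction \emph{secures} an amount if its worst-case revenue reaches that amount or comes arbitrarily close to it for suitable reserves.

As a warm-up, Section~\ref{sec:first} treats a seller who observes the \emph{highest} clearing prices, the analogue of the first order statistic. There substitution does no harm, and VCG with monopoly reserves is exactly optimal. Our main results concern VCG prices, the analogue of the second order statistic. The \emph{half-supply auction} tosses a fair coin for each item to decide whether to offer it, and then runs VCG with one reserve per item.

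\begin{theorem}[Informal]
For independent unit-demand bidders and arbitrary price distributions, the half-supply auction secures $\frac12\sum_j\sup_t t\sqrt{Q_j(t)}$. No mechanism guarantees more than four times this amount.
\end{theorem}

Thus $m$ one-dimensional histograms determine, up to a constant, the value of a maxmin problem over all multi-dimensional mechanisms and markets. Each reserve is computed from its own item's histogram. The proof splits the other items into two halves. If item $j$ has a high price, then two \emph{disjoint} groups of bidders would each buy it, one when only the first half is on offer and one when only the second half is. The van den Berg--Kesten--Reimer inequality then restores the square root.

\begin{theorem}[Informal]
There are markets with $m$ items in which VCG, with every item offered at its single-item robust reserve, earns an $O(1/\sqrt m)$ fraction of the optimal worst-case revenue.
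\end{theorem}

So the single-item prescription cannot simply be applied item by item. It can, however, be recovered at an exact price when bidders are numerous and participate rarely.

\begin{theorem}[Informal]
If the bidders form a Poisson population, with any distribution of unit-demand values, the half-supply auction secures half the sum of the single-item guarantees of \cite{TW}.
\end{theorem}

In this case each offered item is guaranteed as much as if it were the only item in the market. The proof combines a recent identity of Xu \cite{Xu} for random assignments with a new functional inequality for exponential random variables.

Finally, we consider \emph{single-valued} bidders, who have one value for any item in a private set, as with advertisers who target sets of impressions.

\begin{theorem}[Informal]
Suppose that bidders are independent and single-valued, and that the price distributions are regular and share an optimal reserve. Then VCG with that reserve is exactly maxmin optimal among all dominant-strategy mechanisms.
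\end{theorem}

Here nothing is withheld, and the worst case is a market without substitution. The proof is a sharp lower bound on the size of a maximum matching in any bipartite graph whose bidders choose their neighborhoods independently. For general unit-demand bidders we obtain approximations only, and we do not claim that their constants are best possible.

\subsection{Literature Review}

\paragraph{Design from order statistics.}
The closest work is \cite{TW}, from which we take the model, the single-item guarantee for an unknown number of bidders, and the idea of an adversary with two active bidders. Coey et al.\ \cite{CLSW} bound revenue from ascending-auction prices when bidders are asymmetric. Bachrach et al.\ \cite{BCTYZ} study a single-item seller who knows the mean of the second-highest value, and \cite{RMU} studies identical units with known bounds on values. Hartline \cite{Hartline} surveys robust design. We know of no earlier guarantee from price distributions for bidders with multi-dimensional values.

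\paragraph{Simple and robust multi-item mechanisms.}
Simple mechanisms approximate the optimal revenue for unit-demand bidders whose values are independent across items \cite{CHMS}. With correlated values, item prices can be arbitrarily far from optimal \cite{BCKW}. For one additive buyer with known marginals, selling separately is maxmin optimal \cite{Carroll}. For one unit-demand buyer, cannibalization makes the best robust item pricing hard to approximate \cite{BFGLT}. Limiting supply in VCG is an idea of Roughgarden, Talgam-Cohen and Yan \cite{RTY}. They cap the number of sales in order to replace reserves, for i.i.d.\ bidders with independent regular values. We withhold a random set of items in order to protect reserves from substitution.

\paragraph{Probabilistic tools.}
We use the disjoint-occurrence inequality \cite{BK,Reimer}, the subadditivity of entropy \cite{BLM}, and Xu's reduction of random assignment to transport with Dirichlet masses \cite{Xu}. The description of Poisson prices in Section~\ref{sec:poisson} is a consequence of Xu's identity, and we do not claim it as a contribution.

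\section{Preliminaries}

There are $m$ items, with one copy of each. Bidder $i$ has a value vector $v_i\in\RR_+^m$, can use at most one item, and has quasilinear utility. A \emph{market} $\bF$ is a finite list of distributions on $\RR_+^m$, one per bidder, from which the value vectors are drawn independently.

For a set $B$ of bidders with realized values and a multiset $T$ of items, let $W(B,T)$ be the largest total value of a matching. Write $T+j$ for $T$ with one more copy of $j$, and put
\[
\Delta_j(B,T):=W(B,T+j)-W(B,T).
\]
We use the following standard properties of the assignment problem \cite{Shapley,Leonard,GS}. The first inequality in (a) is the gross-substitutes exchange inequality for two copies of $j$ and one copy of $a$; see \cite{PaesLeme}.

\begin{fact}\label{fact:assignment}
For all $B$, $T$ and items $j,a$:
\begin{enumerate}
\item[(a)] $\Delta_j(B,T+j)\le\Delta_j(B,T+a)\le\Delta_j(B,T)$.
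\item[(b)] $\Delta_j(B,T)$ does not decrease when a bidder is added to $B$.
\item[(c)] If an optimal matching gives $j\in T$ to a bidder, her VCG payment is $\Delta_j(B,T)$. If it leaves $j$ unassigned, then $\Delta_j(B,T)=0$.
\end{enumerate}
\end{fact}

From now on $B$ denotes all bidders. The highest clearing price and the VCG price of item $j$ are
\[
\bar p_j:=\Delta_j(B,[m]-j),\qquad p_j:=\Delta_j(B,[m]).
\]
For $m=1$ these are the highest and second-highest values.

The seller observes $\bG=(G_1,\dots,G_m)$, where $G_j$ is the distribution function of $p_j$, and we write $Q_j:=1-G_j$. Her ambiguity set $\Pi(\bG)$ consists of all markets, with any number of bidders, in which $p_j\sim G_j$ for every $j$. Her problem is
\[
\cR(\bG):=\sup_{\mathcal M}\ \inf_{\bF\in\Pi(\bG)}\Rev(\mathcal M,\bF).
\]
Here $\mathcal M$ specifies, for each number of bidders, a possibly randomized mechanism that is dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR). Revenues may be infinite. Since optimal reserves need not exist, an auction \emph{secures} $x$ if the supremum over reserves of its worst-case revenue is at least $x$.

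\paragraph{Benchmarks.}
The function $\theta(z):=z(1-\ln z)$, with $\theta(0)=0$, is a concave increasing bijection of $[0,1]$. Put
\[
\psi(q):=1-\theta^{-1}(1-q).
\]
A Poisson variable that is at least $2$ with probability $q$ is at least $1$ with probability $\psi(q)$. The expansion $1-\theta(1-x)=\sum_{k\ge2}x^k/(k(k-1))$ shows that $\psi(q)\le\sqrt{2q}$ and that $\psi(q)\sim\sqrt{2q}$ as $q\to0$. Define
\[
P_j:=\sup_{r\ge0}r\sqrt{Q_j(r)},\qquad
A_j(r):=r\,\psi(Q_j(r))+\int_r^\infty Q_j(t)\dd t,\qquad
A_j:=\sup_{r\ge0}A_j(r),
\]
and let $P:=\sum_jP_j$ and $A:=\sum_jA_j$. Up to the treatment of ties at the reserve, $A_j(r)$ is the guarantee proved in \cite{TW} for a second-price auction with reserve $r$ and an unknown number of bidders.

\begin{definition}
The distribution $G_j$ is \emph{regular} if, for all large $n$, the distribution $F$ for which the second-highest of $n$ i.i.d.\ draws has law $G_j$ is regular above its reserve. That is, $F$ has a monopoly price, and no ironing is needed above it.
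\end{definition}

This is the condition of \cite{TW}, where it is verified for the uniform distribution on $[0,1]$ and for Bernoulli distributions. It makes the second-price auction with the monopoly reserve optimal for i.i.d.\ bidders with law $F$ \cite{Myerson}.

A market is \emph{separate} if its bidders form $m$ groups and group $j$ values only item $j$. Fix a mechanism, an item $j$, and the values outside group $j$. The allocation of item $j$ and the payments of group $j$ then form a DSIC and IR single-item auction. Hence, in a separate market, no mechanism earns more than the sum of the groups' optimal single-item revenues.

\begin{lemma}\label{lem:upper}
For every $\bG$ we have $\cR(\bG)\le2P$. If every $G_j$ is regular, then $\cR(\bG)\le A$. Both bounds hold even if the ambiguity set contains only separate markets.
\end{lemma}

\begin{proof}
Give item $j$ two bidders, each with $\P[v>t]=\sqrt{Q_j(t)}$. Their minimum has law $G_j$. Each pays at most her monopoly revenue $P_j$, which proves the first bound.

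For the second, give item $j$ a group of $n$ i.i.d.\ bidders whose law $F$ is consistent with $G_j$. With $x=F(t)$,
\[
G_j(t)=x^{n-1}\bigl(1+(n-1)(1-x)\bigr)\le\theta(x^{n-1}),
\]
because $1-x\le-\ln x$. Therefore $\psi(Q_j(t))\ge1-x^{n-1}\ge\frac{n-1}{n}(1-x^n)$. For large $n$, regularity shows that the group's optimal revenue is
\[
\sup_r\Bigl\{r\bigl(1-F(r)^n\bigr)+\int_r^\infty Q_j(t)\dd t\Bigr\}\le\frac{n}{n-1}A_j.
\]
Sum over $j$ and let $n\to\infty$.
\end{proof}

\paragraph{Single-valued bidders.}
A bidder is \emph{single-valued} if she has the same value for all items in some set and value zero for the rest. Both the value and the set are random and private. For such bidders, let $\nu_t(T)$ be the size of a maximum matching between $T$ and the bidders with value above $t$, using only acceptable pairs. The matchable sets of bidders form a matroid, so the greedy algorithm gives $W(B,T)=\int_0^\infty\nu_t(T)\dd t$. The difference $\nu_t([m]+j)-\nu_t([m])$ is $0$ or $1$ and is right-continuous in $t$. It is nonincreasing in $t$, by Fact~\ref{fact:assignment}(b) applied to unit values. Hence
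\begin{equation}\label{eq:overdemand}
p_j>t\quad\Longleftrightarrow\quad\nu_t([m]+j)>\nu_t([m]).
\end{equation}

\subsection{Mechanisms}

\paragraph{VCG with Reserves ($\VCG$).}
Let $T\subseteq[m]$ and $r\in\RR_+^m$. The auction $\VCG(T,r)$ offers the items in $T$. For each $j\in T$ it adds a proxy bidder who values $j$ at $r_j$ and everything else at zero. It then runs VCG, breaking ties by a fixed rule. An item is sold if a real bidder wins it.

\paragraph{The Half-Supply Auction ($\HS$).}
The auction $\HS(r)$ draws $T$ uniformly from the subsets of $[m]$ and runs $\VCG(T,r)$. It is DSIC and IR for every outcome of the coins, and it runs in polynomial time.

\begin{lemma}\label{lem:item}
In $\VCG(T,r)$, an item $j$ that is sold brings at least $\max\{r_j,p_j\}$. An item $j\in T$ is sold whenever $\Delta_j(B,T-j)>r_j$, and in particular whenever $p_j>r_j$.
\end{lemma}

\begin{proof}
Let $B^+$ consist of the real bidders and the proxies, and let $B'$ be $B^+$ without the proxy of $j$. If $j$ is sold, its price is $\Delta_j(B^+,T)$. This is at least $p_j$ by Fact~\ref{fact:assignment}(a) and (b). It is at least $r_j$ because a second copy could go to the proxy.

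If $j$ is not sold, then
\[
W(B',T)\le W(B^+,T)\le r_j+W(B',T-j).
\]
Hence $r_j\ge\Delta_j(B',T-j)\ge\Delta_j(B,T-j)\ge p_j$.
\end{proof}

\section{Highest Clearing Prices: $k=1$}\label{sec:first}

We begin with a seller who observes the distribution $\bar G_j$ of each highest clearing price $\bar p_j$. This price already accounts for the bidders' other options, so the problem splits across items.

\begin{theorem}
Over all markets in which $\bar p_j\sim\bar G_j$ for every $j$, the optimal worst-case revenue is $\sum_j\sup_{r\ge0}r(1-\bar G_j(r))$. It is secured by VCG with reserves, offering all items.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:item}, $\VCG([m],r)$ earns at least $\sum_jr_j\P[\bar p_j>r_j]$. Conversely, consider the separate market with one bidder for each item $j$, whose value has law $\bar G_j$. It is consistent with the data, and no mechanism earns more there than the sum of the monopoly revenues.
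\end{proof}

\section{VCG Prices: $k=2$}

We now return to the prices that an ascending auction records. By Lemma~\ref{lem:item}, the seller needs a lower bound on the value of the first copy of an item. Her data describe the value of a second copy.

Let $U$ be a uniformly random subset of $[m]-j$, independent of the values, and define
\[
\sigma_j(t):=\P[\Delta_j(B,U)>t].
\]
Given that $j$ is offered in the half-supply auction, the set of other offered items is distributed as $U$. Lemma~\ref{lem:item} therefore gives
\begin{equation}\label{eq:hs}
\Rev(\HS(r),\bF)\ \ge\ \frac12\sum_j\Bigl(r_j\,\sigma_j(r_j)+\int_{r_j}^\infty Q_j(t)\dd t\Bigr).
\end{equation}
It remains to bound $\sigma_j$ in terms of $Q_j$. We will twice use the following reduction.

\begin{claim}\label{clm:round}
Let $\phi$ be continuous. To prove that $\sigma_j(t)\ge\phi(Q_j(t))$ for all $t\ge0$, it suffices to consider value distributions with finite support.
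\end{claim}

\begin{proof}
Cap all values at $1/\varepsilon$ and round them down to multiples of $\varepsilon$. As $\varepsilon\to0$, the variables $p_j$ and $\Delta_j(B,U)$ converge almost surely to their original values. The inequality thus passes to the limit at all but countably many $t$. It extends to every $t$ by right continuity.
\end{proof}

\subsection{A Universal Guarantee for the Half-Supply Auction}

\begin{theorem}\label{thm:universal}
For every $m$, every $\bG$, every $r\in\RR_+^m$ and every $\bF\in\Pi(\bG)$,
\[
\Rev(\HS(r),\bF)\ \ge\ \frac12\sum_j\Bigl(r_j\sqrt{Q_j(r_j)}+\int_{r_j}^\infty Q_j(t)\dd t\Bigr).
\]
Consequently $P/2\le\cR(\bG)\le2P$, and the half-supply auction secures $\cR(\bG)/4$. If every $G_j$ is regular, it secures $\cR(\bG)/(2\sqrt2)$.
\end{theorem}

The proof uses the following inequality. Let $X$ and $Y$ be events in a finite product probability space. They \emph{occur disjointly} at an outcome if there are two disjoint sets of coordinates such that the outcome's values on the first set force $X$ and its values on the second set force $Y$. Reimer \cite{Reimer}, proving a conjecture of van den Berg and Kesten \cite{BK}, showed that the probability of disjoint occurrence is at most $\P[X]\,\P[Y]$.

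\begin{lemma}[Square-root lemma]\label{lem:sqrt}
In every market, $\sigma_j(t)\ge\sqrt{Q_j(t)}$ for all $j$ and all $t\ge0$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:round}, we may assume that the bidders' value vectors are the coordinates of a finite product space. For $U\subseteq[m]-j$, let $X_U$ be the event $\Delta_j(B,U)>t$, and let $U'$ be the complement of $U$ in $[m]-j$. We show that $X_U$ and $X_{U'}$ occur disjointly whenever $p_j>t$.

Take an optimal matching for $[m]+j$. Let $B_1$ be the set of bidders matched to $U$ or to the first copy of $j$. Let $B_2$ be the set matched to $U'$ or to the second copy. These sets are disjoint, and
\begin{align*}
W(B_1,U+j)+W(B_2,U'+j)&\ge W(B,[m]+j),\\
W(B_1,U)+W(B_2,U'+j)&\le W(B,[m]).
\end{align*}
Subtracting gives $\Delta_j(B_1,U)\ge p_j>t$. By Fact~\ref{fact:assignment}(b), the values of $B_1$ force $X_U$, whatever the other bidders' values are. In the same way, the values of $B_2$ force $X_{U'}$.

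Reimer's inequality now gives
\[
\sqrt{Q_j(t)}\le\sqrt{\P[X_U]\,\P[X_{U'}]}\le\frac{\P[X_U]+\P[X_{U'}]}{2}.
\]
Averaging over $U$ turns the right-hand side into $\sigma_j(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The displayed bound follows from \eqref{eq:hs} and Lemma~\ref{lem:sqrt}. Optimizing each reserve shows that the auction secures $P/2$. Since $\sqrt q\ge\psi(q)/\sqrt2$, it also secures $A/(2\sqrt2)$. Lemma~\ref{lem:upper} gives the remaining statements.
\end{proof}

\paragraph{Why One Half.}
Lemma~\ref{lem:sqrt} fails, by an unbounded factor, if the other items are offered with any fixed probability $\tau>1/2$. Take $m=d+1$, and let two bidders value every item at $1$. For each item other than $j$, add one bidder who, with probability $\rho$, values that item alone at $2$, and otherwise values nothing. For $t<1$ we have $Q_j(t)=\rho^d$. The event $\Delta_j(B,U)>t$ requires that at most one other item be both offered and free. Its probability is at most $(d+1)(1-\tau+\tau\rho)^{d-1}$. For $\rho$ close to $1$ we have $1-\tau+\tau\rho<\sqrt\rho$, so this probability is $o(\rho^{d/2})$ as $d\to\infty$.

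\paragraph{Conservative Histograms.}
The revenue bound in Theorem~\ref{thm:universal} is increasing in each $Q_j$. It therefore remains valid when the seller's histograms are only lower bounds on the true price tails.

\subsection{Non-Robustness of Item-by-Item Reserves}

The natural alternative is to offer all items, each at the reserve that maximizes its own single-item guarantee $A_j(\cdot)$. This can go badly wrong, even with single-valued bidders.

\begin{proposition}\label{prop:example}
For every $m\ge2$ there is a market of single-valued bidders, with price distributions $\bG$, in which $\VCG([m],r)$ earns at most $(9/\sqrt m)\,\cR(\bG)$ whenever each $A_j(r_j)$ is sufficiently close to $A_j$.
\end{proposition}

\begin{proof}
Let $H:=\varepsilon^{-2}/\sqrt m$. All asymptotics are for fixed $m$ and $\varepsilon\to0$. There are two \emph{low} bidders, each active with probability $\varepsilon$ and then valuing item $1$ at $1$. For each $j\ge2$ there is a group of three \emph{high} bidders, each active with probability $\varepsilon^2$ and then valuing items $1$ and $j$ at $H$. All other values are zero.

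We compute the price tails from \eqref{eq:overdemand}. A second copy of item $1$ is useful exactly when two bidders remain after each item $j\ge2$ has gone to a bidder of its group. A second copy of item $j\ge2$ is useful exactly when two bidders of its group are active and item $1$ is needed by someone else. That can be the third bidder of the group, a low bidder, or one of two active bidders in another group. Therefore
\[
\begin{array}{c|cc}
 & 0\le t<1 & 1\le t<H\\ \hline
Q_1(t) & (1+o(1))\,\varepsilon^2 & (m-1+o(1))\,\varepsilon^6\\
Q_j(t),\ j\ge2 & O(\varepsilon^5) & (1+o(1))\,\varepsilon^6
\end{array}
\]
and all tails vanish from $H$ on. The supremum of $A_1(r)$ is $(\sqrt2+o(1))\varepsilon$ over $r<1$, and only $(\sqrt{2(m-1)/m}+o(1))\varepsilon$ over $r\ge1$. For $j\ge2$, we have $A_j(r)=O(\varepsilon^{5/2})$ for $r\le1$, whereas $A_j=(\sqrt{2/m}+o(1))\varepsilon$. So nearly optimal reserves satisfy $r_1<1<r_j$ for all $j\ge2$.

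With such reserves, if at most one high bidder is active, only item $1$ can be sold, at a price of at most $1$. Some bidder is active with probability $2\varepsilon+O(\varepsilon^2)$. Two high bidders are active with probability $O(\varepsilon^4)$, and revenue never exceeds $mH$. The expected revenue is thus at most $2\varepsilon+O(\varepsilon^2)$. On the other hand, Theorem~\ref{thm:universal} gives
\[
\cR(\bG)\ge\frac12\sum_{j\ge2}P_j=\frac{m-1+o(1)}{2\sqrt m}\,\varepsilon\ge\Bigl(\frac{\sqrt m}{4}+o(1)\Bigr)\varepsilon.
\]
The ratio is at most $8/\sqrt m+o(1)$.
\end{proof}

\section{Poisson Markets}\label{sec:poisson}

In a \emph{Poisson market}, the number of bidders is Poisson with finite mean $\Lambda$, and their value vectors are i.i.d.\ with an arbitrary law $F$. We call $\mu:=\Lambda F$ the intensity. This is the limit of many independent bidders who each participate rarely. Inequality \eqref{eq:hs} and Claim~\ref{clm:round} apply unchanged. For these markets we can replace $\sqrt{Q_j}$ by $\psi(Q_j)$, which is exact when there is no substitution.

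\begin{theorem}\label{thm:poisson}
In every Poisson market with price distributions $\bG$, and for every $r\in\RR_+^m$,
\[
\Rev(\HS(r))\ \ge\ \frac12\sum_jA_j(r_j).
\]
Moreover, let $\lambda_j(t):=-\ln\theta^{-1}(G_j(t))$. Suppose that for each $j$ with $\lambda_j(0)>0$, the distribution $1-\lambda_j(\cdot)/\lambda_j(0)$ is regular above its reserve. Then the half-supply auction secures half the optimal worst-case revenue over the Poisson markets consistent with $\bG$.
\end{theorem}

We first prove an inequality for exponential variables, and then express prices in terms of such variables.

\subsection{An Inequality for Exponential Supplies}

Call $Z:\RR_+^d\to(0,1]$ \emph{slowly increasing} if
\[
Z(s)\le Z(s+\delta e_a)\le e^{\delta}Z(s)\qquad\text{for all } s\in\RR_+^d,\ a\in[d],\ \delta\ge0,
\]
where $e_a$ is the $a$-th unit vector. Let $E=(E_1,\dots,E_d)$ have independent exponential coordinates with mean one. Let $E_U$ be obtained from $E$ by setting the coordinates outside $U$ to zero.

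\begin{lemma}\label{lem:exp}
If $Z$ is slowly increasing and $U\subseteq[d]$ is uniformly random and independent of $E$, then
\[
\theta\bigl(\E Z(E_U)\bigr)\le\E\,\theta\bigl(Z(E)\bigr).
\]
\end{lemma}

The function $\theta$ is concave, so Jensen's inequality works against this bound. The lemma says that restoring the missing half of the coordinates makes up for the loss.

\begin{proof}
The case $d=0$ is trivial. Let $d=1$, and put
\[
z:=Z(0),\qquad L:=-\ln z,\qquad x(s):=\ln\bigl(Z(s)/z\bigr),\qquad g(s):=e^{-s}Z(s).
\]
The function $x$ is Lipschitz, takes values in $[0,L]$, and has $x(0)=0$. The function $g$ is nonincreasing and tends to zero. Since $\theta'(Z(s))=L-x(s)$, integration by parts gives
\[
\delta:=\E Z(E)-z=\int_0^\infty g\,x'\dd s,\qquad
\E\,\theta(Z(E))-\theta(z)=\int_0^\infty g\,(L-x)\,x'\dd s.
\]
Let $h:=x(L-x)/2$, so that $h\ge0$, $h(0)=0$ and $h'=(L/2-x)x'$. Then
\[
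\E\,\theta(Z(E))-\theta(z)-\frac{L\delta}{2}=\int_0^\infty g\,h'\dd s=\int_0^\infty h\dd(-g)\ \ge\ 0.
\]
Finally $\E Z(E_U)=z+\delta/2$, and concavity gives $\theta(z+\delta/2)\le\theta(z)+L\delta/2$. This proves the case $d=1$.

For $d>1$, let $\tilde Z(s_1)$ be the expectation of $Z$ when the first coordinate is fixed at $s_1$ and the others are distributed as in $E_U$. Then $\tilde Z$ is slowly increasing. The case $d=1$ gives $\theta(\E Z(E_U))\le\E\,\theta(\tilde Z(E_1))$. By induction, $\theta(\tilde Z(s_1))\le\E\,\theta(Z(s_1,E_2,\dots,E_d))$ for every $s_1$. Combining the two proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

We use the following identity.

\begin{fact}[Xu {\cite[Section 2]{Xu}}]\label{fact:xu}
Consider $n$ i.i.d.\ sources with law $F$ and $n$ fixed targets, with integrable costs. The expected cost of an optimal perfect matching equals $n$ times the expected cost of optimally transporting $F$ to the targets, when the targets' masses are drawn from $\mathrm{Dirichlet}(1,\dots,1)$.
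\end{fact}

\begin{lemma}\label{lem:poisson}
In every Poisson market, $\sigma_j(t)\ge\psi(Q_j(t))$ for all $j$ and all $t\ge0$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:round}, assume that $\mu$ has finite support. For a supply vector $s\in\RR_+^m$, define the welfare of the continuum market,
\[
w(s):=\max\Bigl\{\sum_{v,a}v_a\,y_{va}\ :\ y\ge0,\ \sum_ay_{va}\le\mu(v)\ \ \forall v,\ \sum_vy_{va}\le s_a\ \ \forall a\Bigr\}.
\]
It is concave, continuous and bounded.

\smallskip\noindent\textit{Step 1: expected welfare.}
Let $T$ be a multiset of $d$ items, and apply Fact~\ref{fact:xu} with costs equal to minus the values. The sources have law $\mu/n+(1-\Lambda/n)\delta_0$, where $\delta_0$ is the point mass at the zero vector. The targets are the members of $T$ together with $n-d$ worthless items. Values are nonnegative, so filling the target masses exactly gives the same optimum as not exceeding them.

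As $n\to\infty$, the nonzero bidders converge in total variation to the Poisson market. The first $d$ Dirichlet masses, multiplied by $n$, converge in law to independent exponentials. Hence $\E W(B,T)$ is the expectation of $w$ when every copy of an item in $T$ contributes an independent exponential amount to the supply of that item.

\smallskip\noindent\textit{Step 2: the law of the prices.}
Write $w(x,s)$, where $x$ is the supply of $j$ and $s$ lists the other supplies. Let $\partial w$ be the right derivative in $x$. Fix $U\subseteq[m]-j$, and let $D_k$ be the marginal value of the $k$-th copy of $j$ when the other items are $U$. Let $\Gamma_k$ be a sum of $k$ further independent exponentials, with $\Gamma_0=0$.

Replace every value $v_j$ by $(v_j-t)^+$, which amounts to charging $t$ for each unit of $j$ that is used. By concavity in the supply of $j$, the welfare with $k$ copies and the continuum welfare become
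\[
W(B,U)+\sum_{l=1}^k(D_l-t)^+\qquad\text{and}\qquad w(0,s)+\int_0^x\bigl(\partial w(u,s)-t\bigr)^+\dd u.
\]
Apply Step 1 to the modified market with $k$ and with $k-1$ copies, and subtract:
\[
\E(D_k-t)^+=\E\int_{\Gamma_{k-1}}^{\Gamma_k}\bigl(\partial w(u,E_U)-t\bigr)^+\dd u=\E\bigl(\partial w(\Gamma_k,E_U)-t\bigr)^+.
\]
The last equality holds because $\P[\Gamma_{k-1}\le u<\Gamma_k]$ is the density of $\Gamma_k$ at $u$. This is true for every $t\ge0$, so $D_k$ has the law of $\partial w(\Gamma_k,E_U)$.

Now fix $t$, and let
\[
M(s):=\min\{x\ge0:\partial w(x,s)\le t\}\le\Lambda,\qquad Z(s):=e^{-M(s)}.
\]
Then $\P[D_k\le t]=\P[\Gamma_k\ge M(E_U)]$. We take $k=1$ with $U$ random, and $k=2$ with $U=[m]-j$. Since $\P[\Gamma_2\ge M]=\theta(e^{-M})$, we obtain
\begin{equation}\label{eq:rep}
1-\sigma_j(t)=\E Z(E_U),\qquad 1-Q_j(t)=\E\,\theta\bigl(Z(E)\bigr).
\end{equation}

\smallskip\noindent\textit{Step 3: $Z$ is slowly increasing.}
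If $\mu$ and the supplies are rational, then after scaling, $w$ is the value of an ordinary assignment problem, by integrality of the transportation polytope. Applying Fact~\ref{fact:assignment}(a) one copy at a time gives, for $a\ne j$ and rational $\delta,h\ge0$,
\begin{align*}
w(x+\delta+h,s)-w(x+\delta,s)&\le w(x+h,s+\delta e_a)-w(x,s+\delta e_a)\\
&\le w(x+h,s)-w(x,s).
\end{align*}
The value of the linear program is continuous in $\mu$ and the supplies, so this holds for all real parameters. Dividing by $h$ and letting $h\downarrow0$ yields
\[
\partial w(x+\delta,s)\le\partial w(x,s+\delta e_a)\le\partial w(x,s).
\]
Therefore $M(s)-\delta\le M(s+\delta e_a)\le M(s)$, and $Z$ is slowly increasing.

\smallskip
Lemma~\ref{lem:exp} and \eqref{eq:rep} now give $\theta(1-\sigma_j(t))\le1-Q_j(t)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The revenue bound follows from \eqref{eq:hs} and Lemma~\ref{lem:poisson}.

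For the second statement, note that $G_j(0)\ge e^{-\Lambda}>0$, so $\lambda_j$ is finite. Consider the Poisson market in which every bidder values one item, and in which the expected number of bidders with value above $t$ for item $j$ is $\lambda_j(t)$. Its price distributions are $\theta(e^{-\lambda_j})=G_j$. Conditional on which bidder wants which item, it is a separate market. By regularity, the second-price auction with the monopoly reserve is optimal for group $j$ whatever the group's size. The highest value in the group exceeds $t$ with probability $\psi(Q_j(t))$, so this auction earns at most $A_j$ in expectation. No mechanism therefore guarantees more than $A$, while the half-supply auction secures $A/2$.
\end{proof}

\section{Single-Valued Bidders}

Proposition~\ref{prop:example} relies on reserves that differ across items. We now show that with single-valued bidders and a common reserve, substitution cannot hurt the seller. Let $\Pi^{\mathrm{sv}}(\bG)$ be the set of markets in $\Pi(\bG)$ whose bidders are single-valued. The bidders may have different distributions, and each bidder's value may be correlated in any way with her acceptable set.

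\begin{theorem}\label{thm:exact}
For every $r\ge0$ and every $\bF\in\Pi^{\mathrm{sv}}(\bG)$, VCG with all items offered at the common reserve $r$ earns at least $\sum_jA_j(r)$.

Suppose in addition that every $G_j$ is regular and that the items share an optimal reserve, meaning that $\sup_r\sum_jA_j(r)=A$. Then the optimal worst-case revenue over $\Pi^{\mathrm{sv}}(\bG)$, among all DSIC and IR mechanisms, equals $A$, and VCG with a common reserve secures it.
\end{theorem}

The items share an optimal reserve, for example, when they all have the same price distribution. They also do when each price is either $0$ or a common amount, with probabilities that depend on the item.

\subsection{A Matching Inequality}

\begin{lemma}\label{lem:matching}
Let finitely many bidders independently draw random sets of acceptable items. Let $\nu(T)$ be the size of a maximum matching into $T$, and let $q_j:=\P[\nu([m]+j)>\nu([m])]$. Then
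\[
\E\,\nu([m])\ \ge\ \sum_j\psi(q_j).
\]
\end{lemma}

Equality is approached when each item has its own large group of rarely active bidders. The bound concerns the total only: under a given rule for choosing among maximum matchings, an individual item may be matched with probability below $\psi(q_j)$. The proof therefore tunes the tie-breaking rule.

We need the subadditivity of entropy \cite[Theorem 4.10]{BLM}. For a nonnegative function $\chi$ of independent variables, put $\Ent(\chi):=\E[\chi\ln\chi]-\E\chi\,\ln\E\chi$. Then $\Ent(\chi)\le\sum_i\E\,\Ent_i(\chi)$, where $\Ent_i$ is the entropy in the $i$-th variable with the others held fixed. The indicator of an event of probability $u$ has entropy $u\ln(1/u)$.

\begin{proof}
On subsets of $[m]$, $\nu$ is a matroid rank function. Hence $f(T):=\E\,\nu(T)$ is monotone and submodular, with $f(\emptyset)=0$. Write $x(S):=\sum_{j\in S}x_j$. Call $x\in\RR_+^T$ a \emph{base} of $T$ if $x(S)\le f(S)$ for all $S\subseteq T$, with equality for $S=T$. Steps 1 and 2 show that every base of every $T$ satisfies
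\begin{equation}\label{eq:base}
\sum_{j\in T}\theta(1-x_j)\le\sum_{j\in T}(1-q_j).
\end{equation}

\smallskip\noindent\textit{Step 1: an entropy bound for perturbed matchings.}
Fix $T$ and a vector $b\in\RR^T$. Give each pair $(i,j)$ an independent uniform weight $\xi_{ij}\in[0,1]$, regarded as part of bidder $i$'s type. Among the maximum-cardinality matchings into $T$, choose the one that maximizes the sum of $\xi_{ij}+b_j$. Almost surely the choice is unique for every subset $B'$ of the bidders. Let $N(B')\subseteq T$ be the set of items that it leaves unmatched.

Compare the chosen matchings for $B$ and $B-i$. Their symmetric difference is empty or is a single alternating path starting at $i$. Indeed, any other component could be switched in both matchings, contradicting uniqueness for one of them. Every item on the path is entered by an edge of the matching for $B$. Hence $N(B)\subseteq N(B-i)$. The set $N(B-i)\setminus N(B)$ has one element if removing $i$ reduces the size of a maximum matching into $T$, and is empty otherwise. In the first case we call $i$ \emph{essential}.

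Let $\chi$ be the indicator of $j\in N(B)$, and let $u_j:=\E\chi$. Fix the types of all bidders other than $i$. If $j\notin N(B-i)$, then $\chi=0$ and $\Ent_i(\chi)=0$. Otherwise, let $\alpha$ be the conditional probability that $\chi=1$, so that $\Ent_i(\chi)=\alpha\ln(1/\alpha)\le1-\alpha$. Subadditivity gives
\[
u_j\ln(1/u_j)\le\sum_i\P\bigl[j\in N(B-i)\setminus N(B)\bigr].
\]
Adding $u_j$ and summing over $j\in T$,
\[
\sum_{j\in T}\theta(u_j)\le\E\bigl[\,|N(B)|+\#\{\text{essential bidders}\}\,\bigr].
\]

Give every acceptable pair value one. An essential bidder is matched and has VCG payment zero. By Fact~\ref{fact:assignment}(c), her item $j$ satisfies $\nu(T+j)=\nu(T)$, and so does every item in $N(B)$. All these items are distinct. By Fact~\ref{fact:assignment}(a), each of them also satisfies $\nu([m]+j)=\nu([m])$. Therefore
\begin{equation}\label{eq:entropy}
\sum_{j\in T}\theta(u_j)\le\sum_{j\in T}(1-q_j).
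\end{equation}

\smallskip\noindent\textit{Step 2: every base is a limit of matching probabilities.}
Let $g(b)$ be the expected weight of the chosen matching. The function $g$ is convex. Since the maximizer is almost surely unique, $g$ is differentiable, with $\partial g/\partial b_j=1-u_j$.

Let $x$ be a base of $T$. The greedy algorithm, which scans the items in decreasing order of $b_j$, maximizes $b$ over the bases of each realized matroid. It also maximizes $b\cdot x'$ over the bases $x'$ of $f$ \cite{Edmonds}. The order is the same in every realization, and the $\xi_{ij}$ are nonnegative, so $g(b)\ge b\cdot x$ for all $b$. Also $g(0)\le m$.

Let $b^\varepsilon$ minimize $g(b)-b\cdot x+\varepsilon\|b\|^2$. Then $\varepsilon\|b^\varepsilon\|^2\le m$, and so
\[
\|\nabla g(b^\varepsilon)-x\|=2\varepsilon\|b^\varepsilon\|\le2\sqrt{m\varepsilon}.
\]
Applying \eqref{eq:entropy} at $b^\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{eq:base}.

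\smallskip\noindent\textit{Step 3: a minimal violating set.}
Put $a_j:=\psi(q_j)$. Suppose that $f(T)<a(T)$ for some $T$, and choose such a set that is minimal under inclusion. By a theorem of Edmonds \cite{Edmonds},
\[
\max\bigl\{x(T):0\le x\le a,\ x(S)\le f(S)\ \ \forall S\subseteq T\bigr\}=\min_{S\subseteq T}\bigl\{f(S)+a(T\setminus S)\bigr\}.
\]
For a proper subset $S$, minimality gives $f(S)+a(T\setminus S)\ge a(T)>f(T)$. The minimum is therefore $f(T)$, and there is a base $x$ of $T$ with $x\le a$ and $x(T)<a(T)$. Since $\theta$ is strictly increasing and $\theta(1-a_j)=1-q_j$, this base violates \eqref{eq:base}. Hence no such $T$ exists, and $T=[m]$ gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
With the common reserve $r$, the auction maximizes the sum over winners of value minus $r$. The matchable sets of bidders form a matroid, so every optimal solution serves $\nu_r([m])$ bidders with value above $r$. By Lemma~\ref{lem:item}, every sold item brings at least $\max\{r,p_j\}$, and every item with $p_j>r$ is sold. The revenue is thus at least
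\[
r\,\nu_r([m])+\sum_j(p_j-r)^+.
\]
Apply Lemma~\ref{lem:matching}, giving the empty set to each bidder whose value is at most $r$. By \eqref{eq:overdemand}, $q_j=Q_j(r)$. The expected revenue is therefore at least $\sum_jA_j(r)$.

If the items share an optimal reserve, the auction secures $A$. Separate markets have single-valued bidders, so under regularity Lemma~\ref{lem:upper} shows that no mechanism guarantees more.
\end{proof}

\section{Conclusion and Open Questions}

With independent unit-demand bidders, one price histogram per item is enough to design an auction whose worst-case revenue is within a constant factor of the best possible. In general the seller must guard against substitution, and withholding a random half of the items does so. With single-valued bidders and a common reserve, no such protection is needed. Several questions remain.

\begin{itemize}
\item Does Lemma~\ref{lem:poisson} hold for all independent bidders? A positive answer would improve the factor $2\sqrt2$ in Theorem~\ref{thm:universal} to $2$ for regular price distributions.

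\item What is the exact value of $\cR(\bG)$ when the items call for different reserves? We do not know how small $\cR(\bG)/A$ can be. For irregular price distributions, we also leave open the single-item question of \cite{TW} of finding the exact optimum.

\item Lemma~\ref{lem:sqrt} uses the fact that each bidder holds at most one item, so that splitting the items also splits their holders. What can be guaranteed when bidders want several items, or when items have several copies?

\item The joint distribution of prices reveals something about which items are substitutes. It would be useful to know how much this lets the seller reduce the withholding.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{BFGLT} M.~Babaioff, M.~Feldman, Y.~A. Gonczarowski, B.~Lucier, and I.~Talgam-Cohen. Escaping cannibalization? Correlation-robust pricing for a unit-demand buyer. In \emph{EC}, 2020.

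\bibitem{BCTYZ} N.~Bachrach, Y.-C. Chen, I.~Talgam-Cohen, X.~Yang, and W.~Zhang. Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208, 2026.

\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{Journal of Applied Probability}, 22, 1985.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BCKW} P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M. Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem{Carroll} G.~Carroll. Robustness and separation in multidimensional screening. \emph{Econometrica}, 85, 2017.

\bibitem{CHMS} S.~Chawla, J.~D. Hartline, D.~L. Malec, and B.~Sivan. Multi-parameter mechanism design and sequential posted pricing. In \emph{STOC}, 2010.

\bibitem{CLSW} D.~Coey, B.~Larsen, K.~Sweeney, and C.~Waisman. Ascending auctions with bidder asymmetries. \emph{Quantitative Economics}, 8, 2017.

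\bibitem{DGS} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94, 1986.

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{GS} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87, 1999.

\bibitem{Hartline} J.~Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

\bibitem{Leonard} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 1983.

\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem{PaesLeme} R.~Paes Leme. Gross substitutability: An algorithmic survey. \emph{Games and Economic Behavior}, 106, 2017.

\bibitem{Reimer} D.~Reimer. Proof of the van den Berg--Kesten conjecture. \emph{Combinatorics, Probability and Computing}, 9, 2000.

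\bibitem{RMU} Robust multi-unit auctions. Preprint, arXiv:2612.43099.

\bibitem{RTY} T.~Roughgarden, I.~Talgam-Cohen, and Q.~Yan. Supply-limiting mechanisms. In \emph{EC}, 2012.

\bibitem{Shapley} L.~S. Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly}, 9, 1962.

\bibitem{TW} Z.~G. Tang and S.~Wang. Robust mechanism design with anonymous information. arXiv:2602.20429, 2026.

\bibitem{Xu} Y.~Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

\end{thebibliography}

\end{document}
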